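# POLL without tail bounds: a short analysis through the binomial theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Bunrupunthunad, Fakcharoenphol, and Rakthanmanon on multiclass classification. The theorem says that when the all-pairs vote among $n$ classes has a clear winner, $O(n\log n)$ random comparisons find it with high probability. The original proof applies two Chernoff bounds, and the shortest alternative we know quotes Hoeffding's inequality. We quote no tail bound. We write down the probability that the winner fails to outscore a given rival, exchange two letters in the formula, and sum it by the binomial theorem. The resulting sample size is less than one eighth of the original one.

## 1 Introduction

A standard way to choose among $n$ classes is to run a binary classifier on every pair and return the class with the most wins [5]. This rule, MAX-WIN, takes $\binom n2$ comparisons. Bunrupunthunad, Fakcharoenphol, and Rakthanmanon [2] proposed POLL, in which each class meets only $l$ random opponents. Their main theorem [2, Theorem 2] states that $l=O(\log n)$ is enough when the top score exceeds all others by a constant factor.

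The whole difficulty is to show that one binomial variable rarely catches up with another of larger mean. We do this from first principles in a three-line computation.

### 1.1 The problem

Fix a data point $d$ and $n\ge 2$ classes. For every unordered pair $\{i,j\}$ of distinct classes, a classifier names a winner $A_{i,j}(d)\in\{i,j\}$. The *score* $s_i$ is the number of pairs that $i$ wins. Number the classes so that $s_1\ge s_2\ge\cdots\ge s_n$. For $\alpha>1$, the instance is *$\alpha$-separated* if $s_1\ge\alpha s_2$. As in [2], the *correct answer* is class 1, the output of MAX-WIN.

### 1.2 Our results

We prove that, on an $\alpha$-separated instance, POLL is correct with probability at least $1-n^{-c}$ whenever

$$l\ \ge\ (c+1)\left(\frac{2\alpha}{\alpha-1}\right)^2\ln n. \tag{1}$$

This contains the theorem of [2], both in its asymptotic form and with the explicit constant from its proof. It holds for every $n\ge2$ and every rule for breaking ties. The only tools are the binomial theorem, the union bound, and $1-x\le e^{-x}$.

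### 1.3 A note on technique

Suppose two classes win a random comparison with probabilities $p\ge q$. An outcome in which they collect $a$ and $b$ wins has a factor $p^aq^b$ in its probability. The outcome is bad when $a\le b$, and in that case the factor is at most $q^ap^b$.

We therefore exchange the two winning probabilities and *leave the losing probabilities where they are*. The two weights for a trial of the first class now add up to $1-(p-q)$, and those for the second class add up to $1+(p-q)$. Their product is $1-(p-q)^2$. The squared gap, which usually comes from a second-order estimate, comes here from a difference of squares.

### 1.4 Previous results

The proof in [2] places a threshold midway between two expected sample scores. It bounds the two ways of crossing the threshold by two forms of the Chernoff bound [3], and then reconciles the resulting conditions on $l$. For this it needs lower bounds on both $s_1$ and $s_2$.

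POLL is an instance of selecting the best of several binomial populations [11], or the best arm of a bandit. Two shorter routes follow from the literature. Both compare the two sample scores directly and then take a union bound, and we keep that outline.

The first route is that of Bubeck, Munos, and Stoltz [1, proof of Proposition 1]. They apply Hoeffding's inequality [6] to the difference of the scores, which gives $e^{-l(p-q)^2}$ and so also leads to (1). This is brief because the work is inside the quoted inequality. Its proof applies Markov's inequality to an exponential, bounds the logarithm of the moment generating function through its second derivative, and optimizes a parameter. Other proofs of such tail bounds can be found in [8, 9].

The second route minimizes the moment generating function of the difference exactly (see, e.g., Zhang and Zhou [12, Section 3.2 and Proposition 5.1]). It gives the Bhattacharyya bound

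$$\left(\sqrt{pq}+\sqrt{(1-p)(1-q)}\right)^{2l},$$

which one can also reach by bounding the smaller of two likelihoods by their geometric mean [7]. A further estimate must then turn the square roots into a function of $p-q$. The Cauchy–Schwarz inequality does so, and it yields our Lemma 1.

Thus the inequality of Lemma 1 follows from known bounds, and our contribution is its direct proof. The pattern of enlarging the terms of a tail and then completing a binomial sum appears in Chvátal [4] (see [9, Section 3.2]). The special case $q=1-p$ is the textbook amplification lemma for majority votes, which also has a term-by-term proof [10, Section 10.2]. For $q>0$ our exchange multiplies each term by $(p/q)^{b-a}$, so it can be read as an exponential weighting, though not the optimal one. What we have not seen elsewhere is that this choice gives the final form of the bound at once, for all $p\ge q$. No optimization comes before the summation, and no estimate of a generating function or of square roots comes after it.

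### 1.5 Organization

Section 2 recalls the algorithm, proves the theorem, and compares the sample size with that of [2]. Section 3 concludes.

## 2 The algorithm and its analysis

For each class $i$, POLL draws $l$ opponents uniformly from the other $n-1$ classes, with replacement. All $nl$ draws are independent. The sample score $\hat s_i$ is the number of its own $l$ comparisons that $i$ wins, and the output is a class of largest sample score.

Hence $\hat s_1,\dots,\hat s_n$ are independent, and $\hat s_i$ is binomial with $l$ trials and success probability $p_i=s_i/(n-1)$.

### 2.1 A clear-cut case

We begin with two classes. We use the convention $0^0=1$.

**Lemma 1** *Let $X$ and $Y$ be independent binomial variables, each with $l$ trials, and with success probabilities $p$ and $q$ respectively, where $0\le q\le p\le 1$. Then*

$$\Pr[X\le Y]\le\left(1-(p-q)^2\right)^l.$$

**Proof:** If $a\le b$, then $q^{b-a}\le p^{b-a}$, and so $p^aq^b\le q^ap^b$. We apply this to each term, and then extend the sum to all $a,b\in\{0,\dots,l\}$:

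$$\begin{aligned}
\Pr[X\le Y]&=\sum_{a\le b}\binom la p^a(1-p)^{l-a}\binom lb q^b(1-q)^{l-b}\\
&\le\sum_{a,\,b}\binom la q^a(1-p)^{l-a}\binom lb p^b(1-q)^{l-b}\\
&=(q+1-p)^l\,(p+1-q)^l=\left(1-(p-q)^2\right)^l. \qquad\blacksquare
\end{aligned}$$

It remains to sum over the rivals of class 1.

**Theorem 1** *Let $c>0$ and $\alpha>1$. If the instance is $\alpha$-separated and $l$ satisfies (1), then POLL returns class 1 with probability at least $1-n^{-c}$.*

**Proof:** Let $\delta=\frac{\alpha-1}{2\alpha}$, so that (1) reads $\delta^2l\ge(c+1)\ln n$. The $n$ scores add up to $\binom n2$ and $s_1$ is the largest, so $p_1\ge 1/2$. For every $j\ne1$, separation gives

$$p_1-p_j\ge p_1\left(1-\frac1\alpha\right)\ge\delta.$$

POLL can fail only if $\hat s_1\le\hat s_j$ for some $j\neq1$. By the union bound and Lemma 1, the probability of this is at most

$$(n-1)(1-\delta^2)^l\le n\,e^{-\delta^2l}\le n^{-c}. \qquad\blacksquare$$

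### 2.2 The sample size

We check that Theorem 1 has the full strength of [2, Theorem 2]. The proof of that theorem sets

$$l=4(c+1)(\log_2e)\left(\frac{2\alpha}{\alpha-1}\right)^2\log_2n+2.$$

If $L$ denotes the right side of (1), this value is $4(\log_2e)^2L+2>8.3L$. Theorem 1 therefore covers it.

The statement in [2] writes the sample size as $O((\alpha-1)^{-2}c\log n)$, with the factor $c+1$ written as $O(c)$ for a constant $c$. To put $L$ in this form, we only need $\alpha$ to be bounded. For $n\ge3$, the classes $2,\dots,n$ share $\binom{n-1}2$ wins among themselves, so $s_2\ge(n-2)/2$. Hence

$$\alpha\le\frac{s_1}{s_2}\le\frac{2(n-1)}{n-2}\le4
\qquad\text{and}\qquad
L\le\frac{64(c+1)\ln n}{(\alpha-1)^2}.$$

Since $L>1$, rounding up to an integer costs at most a factor of 2. For $n=2$, each class has only one possible opponent, and POLL is always correct with $l=1$.

## 3 Conclusions

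The guarantee for POLL rests on two facts: the top class wins at least half of its comparisons, and $p^aq^b\le q^ap^b$ when $p\ge q$ and $a\le b$. The second fact, together with the binomial theorem, replaces all of the concentration arguments in the earlier proofs.

Lemma 1 makes no use of the classifiers. It can stand in for Hoeffding's inequality wherever two independent binomial counts with the same number of trials are compared to see which is larger.
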